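# The Asymptotic Capacity of Multilevel Group Testing for Every Number of Stages

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multilevel group testing, $K$ defective items out of $n$ must be found from pooled tests that count defectives up to a saturation level $L$. We study how the number of tests depends on the number $r$ of testing stages. We fix $L$, let $K\to\infty$ with $K=o(n)$, and ask for all but a vanishing fraction of the defectives. One initial screening step, made of a negligible number of disjoint pools, is not counted as a stage. We prove that the capacity, in nats per test, is**

$$\tfrac12\ln\big(2\pi L\log_a L\big)+o(1),$$

**where $a$ is the base for which the power tower $a^{a^{\cdots}}$ of height $r$ equals $L^{1/e}$. The error term vanishes as $L\to\infty$, uniformly in $r$. Hence, for each fixed $r$, one more stage raises the capacity by an amount that is unbounded in $L$, and $\ln^*L+O(1)$ stages are necessary and sufficient to come within a fixed gap of fully adaptive testing. The schemes decode in time $\mathcal O(K\log n)$ for fixed $L$, $r$ and rate. The same analysis gives, up to $o(1)$, the sum capacity of the binary adder channel with many users and any prescribed number of feedback rounds.**

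## I. Introduction

Group testing, introduced by Dorfman [1], identifies a few defective items in a large population by testing pools of items. A classical test reports whether its pool contains a defective. In the multilevel model of Abdalla, Reisizadeh and Pedarsani [2], it reports the number of defectives, capped at $L$. Extending SAFFRON [3], they recover most defectives in one stage with $\mathcal O(K\log n)$ tests and decoding time, and they study how the constant improves with $L$.

The question behind that work is how much information an $L$-level test can deliver. In practice, tests are run in a few parallel stages, so the answer is needed for each number of stages. For $L=1$ this number is immaterial. One stage already gives the maximum of one bit per test for approximate recovery [4], and two stages give it for exact recovery [5]. We show that tests with many levels behave very differently.

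### A. Our Contributions

Let $C_r$ be the largest rate $K\ln(n/K)/m$ at which $m$ tests recover all but a vanishing fraction of the defectives, using $r$ stages after a negligible screening step. Here $L$ is fixed, $K\to\infty$ and $K=o(n)$. Our main result, Theorem 1, states that

$$C_r=\tfrac12\ln\big(2\pi L\log_aL\big)+o(1),\qquad \underbrace{a^{a^{\cdot^{\cdot^{a}}}}}_{r}=L^{1/e},\tag{1}$$

as $L\to\infty$, uniformly in $r$. For fixed $r\ge2$ this becomes

$$C_r=\tfrac12\ln\frac{2\pi L\ln L}{\ln^{(r)}L}+o(1).$$

As $r\to\infty$, the base $a$ tends to $e^{1/e}$, the largest base for which the infinite power tower converges. The theorem also covers a large fixed $K$, with $L$ replaced by a variance parameter.

The tower has a simple cause. Test outcomes make the locations of the defectives statistically dependent. A later stage can spend this dependence to widen the distribution of its own outcomes. Multiplying their variance by $\beta$ costs about $\beta/2$ nats of dependence per test, and each test creates about $\frac12\ln L$ nats. A stage cannot spend what it creates itself. Optimizing the stage lengths under these rules gives (1).

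The converse enforces the last rule by applying an information inequality to a coarsened version of the current stage. The scheme attains the stated exchange rate with a delay of only one stage.

### B. Related Work

Multilevel tests are a case of semiquantitative group testing [6]. Cheraghchi, Gabrys and Milenkovic [7] give a two-stage worst-case scheme with $\mathcal O(K\log(n/K)\log\log L/\log L)$ tests and compare it with the counting bound. They allow non-binary sample amounts, whereas our pools are sets, as in [2]. Non-adaptive worst-case designs for capped counts appear in [8]. The capacity viewpoint follows [9], and separating the defectives before identifying them follows [10].

Once the defectives are separated, testing is coding for a multiple-access channel with feedback; see [11] for two defectives. The binary adder channel without feedback was solved by Chang and Weldon [12], and our case $r=1$ is a routine variant of their result. Feedback increases its capacity [13], and for two users the Cover–Leung scheme [14] is optimal [15]. For the symmetric Gaussian channel with unrestricted feedback, Kramer [16] found a gain of about $\frac12\log\log K$, and the exact sum capacity is given in [17]. Those schemes use real-valued inputs and feedback after every symbol. We know of no earlier determination of the dependence on the number of stages for counting tests.

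Our converse builds on the dependence balance method of Hekstra and Willems [18]. Our scheme combines Cover–Leung decoding at the senders, random coin weighing [19], and Marton's covering technique [20]. The use of one node to select jointly typical codewords for the others resembles the cooperation facilitator of [21].

### C. Notation

Information is measured in nats. We write $[i]=\{1,\dots,i\}$, and $d(\cdot\|\cdot)$ for the binary divergence. The $r$-fold iterated logarithm is $\ln^{(r)}$, and $\ln^*v$ is the least $r$ with $\ln^{(r)}v\le1$. Bold letters denote sequences. For codes of block length $T$, "w.h.p." means with probability tending to one as $T\to\infty$, all other parameters being fixed.

## II. Problem Statement

The defective set is a uniformly random $K$-subset of $[n]$. A test of a pool containing $S$ defectives returns $\min\{S,L\}$. The level $L\ge2$ is fixed as $n\to\infty$. Either $K$ is fixed as well, or $K\to\infty$ with $K=o(n)$.

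**Definition 1.** An *$r$-stage scheme* first tests $o(K\ln(n/K))$ pairwise disjoint pools, chosen in advance. This is the *screening step*. It then performs $r$ stages. The pools of a stage, and their number, may depend on internal randomness and on the outcomes obtained before that stage. The scheme outputs at most $K$ items.

Let $m$ be the expected number of tests, and let $\epsilon$ be the expected fraction of defectives missed. A rate $R$ is *achievable* if some sequence of schemes has $\epsilon\to0$ and $\liminf K\ln(n/K)/m\ge R$. The capacity $C_r$ is the supremum of the achievable rates. For $C_\infty$, the number of stages may depend arbitrarily on $n$.

If the screening step is charged as a stage, the resulting capacity with $r\ge2$ stages lies between $C_{r-1}$ and $C_r$.

Our formula depends on $K$ and $L$ through one parameter:

$$v=\max_{0\le s\le \min\{L,K\}}s\Big(1-\frac sK\Big)\ \text{ for fixed }K,\qquad v=L\ \text{ for }K\to\infty .\tag{2}$$

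Throughout, $\lambda=\ln v$.

## III. Review of Multiple-Access Coding for Group Testing

Consider $k$ senders with independent, uniformly distributed messages. In each slot every sender transmits a bit, and the output is the sum of the bits, capped at $L$. In an *$r$-stage code*, a sender's bits in a stage depend on its own message and on the outputs of earlier stages. The *sum rate* is the total message length, in nats, divided by the number of slots. Messages are bit strings; rounding their lengths does not affect limiting rates.

We use the following standard facts.

- **(F1)** If $P$ is a type of length $T$, then $T$ independent samples from a fully supported law $\pi$ have type $P$ with probability $e^{-TD(P\|\pi)+O(\ln T)}$. A conditional type class has at most $e^{TH}$ elements, where $H$ is the corresponding conditional entropy [22].
- **(F2)** If $X_1,\dots,X_G$ are exchangeable, then $H(X_1,\dots,X_i)/i$ is nonincreasing in $i$. An integer random variable of variance at most $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$ [23].
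- **(F3)** The sum of a uniformly random subfamily of $\nu$ nonzero reals takes any given value with probability at most $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\le(\nu+1)^{-1/2}$ [24].
- **(F4)** At every rate below one, there are binary codes that correct a positive fraction of errors and are encodable and decodable in linear time [25].
- **(F5)** For a deterministic multiple-access channel with independent inputs and output $Y$, every sum rate below $H(Y)$ is achievable without feedback [20].

**Lemma 1.** *Let $k=K$ if $K$ is fixed, and let $k$ be any fixed integer otherwise. Suppose there are $r$-stage codes for $k$ senders with sum rate at least $R$ and arbitrarily small error probability. Then every rate below $R$ is achievable by $r$-stage schemes with decoding time $\mathcal O(K\log n)$.*

*Proof:* Screen a partition of $[n]$ into $s=\lceil K\sqrt{\ln(n/K)}\rceil$ nearly equal cells. A given defective shares its cell with another with probability at most $K/s\to0$. Arrange the cells with outcome 1 into groups of $k$, and discard the remainder. Only a vanishing expected fraction of the defectives is lost.

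The defective in each cell acts as a sender. For each slot of a group, we pool all items of its cells that would transmit 1 if they were the sender. The outcome of this test is the channel output.

Run the $k$ cyclic shifts of the code in parallel, so that all senders have messages of the same length. Encode each item's address within its cell by a code from (F4) of rate close to one, correcting a fraction $\eta$ of errors. Cut the result into messages, and mask each message by an independent public random string. Send the messages in parallel, using one fixed code with error probability below $\eta/2$.

Failures are independent, and the number of messages per sender tends to infinity. So each group is decoded with probability $1-o(1)$. An address has at most $\ln(n/K)+O(1)$ nats, which gives the rate. The fixed code is decoded by table lookup, which gives the running time. ∎

## IV. Main Results

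We first define the numbers that govern both the scheme and the converse. Assume $\lambda>e$. For $b>0$, put

$$y_{r+1}=0,\qquad y_j=b\,e^{y_{j+1}}\quad(j=r,\dots,1).\tag{3}$$

As a function of $b$, the number $y_1$ is continuous, increasing and unbounded, and it is less than 1 at $b=1/e$. So exactly one value $b=b_r>1/e$ gives $y_1=\lambda/e$. We use this value from now on.

Since $be^y-y\ge1+\ln b$, the $y_j$ decrease with $j$, and $r(1+\ln b_r)\le\lambda/e$. Thus $b_r\to b_\infty:=1/e$ as $r\to\infty$. Define

$$\Gamma_r=\tfrac12\ln\frac{2\pi v\lambda}{b_r}.$$

With $a=e^{b_r}$, the power tower of height $r$ equals $e^{y_1}=v^{1/e}$. So $\Gamma_r$ is the expression in (1) when $v=L$.

For finite $r$, the recursion gives

$$\tfrac12\ln\frac{2\pi v\lambda}{y_j}=\Gamma_r-\frac{y_{j+1}}2\qquad(1\le j\le r).\tag{4}$$

For $j=1$, the left side is $\frac12\ln(2\pi ev)$. For $r\ge2$ we also have

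$$1/e<y_r\le\dots\le y_2\le\ln\lambda,\qquad y_2e^{y_2}\ge\lambda/e.\tag{5}$$

### A. Multi-stage Algorithm for Multilevel Group Testing

Let $h_i$ be the entropy of $\mathrm{Bin}(i,\frac12)$. Fix $\delta\in(0,\frac1{10})$ and an integer $t$ with $h:=h_{t+1}\ge2/\delta$. Unless they involve $T$, the symbols $o(\cdot)$ and $O(\cdot)$ below refer to $v\to\infty$ with $\delta$ and $t$ fixed. They are uniform in all other parameters.

Take $k=K$ senders if $K$ is fixed, and $k=L^2$ otherwise. Set

$$\mu=\min\{L,k/2\},\quad p=\frac\mu k,\quad G=\Big\lfloor\frac{(1-\delta)k}t\Big\rfloor,\quad w=\Big\lfloor\frac{\delta v}{4t}\Big\rfloor .$$

In both cases $v\le\mu$ and $kp(1-p)=(1+o(1))v$.

**Definition 2.** We form $G+w+1$ disjoint *clusters* of $t$ senders each, and designate $w$ further senders as *coordinators*. A *link* consists of one coordinator and one cluster.

For large $v$ this uses at most $k$ senders. The others stay silent.

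The scheme superimposes two codes in blocks of $T$ slots. The *link code* carries fresh messages, and also passes a key from a coordinator to all members of a cluster. The *amplifier code* uses keys from the previous stage to make many clusters fluctuate together.

**Lemma 2 (Link code).** *For large $v$, there are $R_Z=\lambda/2-O(1)$ and, for large $T$, a random code for $w$ disjoint links with the following properties. Every sender has a fresh message, and every coordinator also has a key. The fresh messages have total rate at least $R_Z-\delta$. The keys have equal rates, with total at least $(1-\delta)\lambda/(2t)$. The code determines a list $\mathcal Z$ of at most $e^{TR_Z}$ sequences.*

*For all values of the messages and keys, the slotwise sum $\mathbf z$ of the inputs satisfies the following w.h.p.*

*(a) $\mathbf z\in\mathcal Z$.*

*(b) Each member of a cluster can recover the key of its link from $\mathbf z$ and its own message.*

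*(c) All fresh messages can be recovered from $\mathbf z$ and the keys.*

*Proof:* The increment $h_{i+1}-h_i$ is the information that a sum of $i+1$ fair bits gives about one of them. By data processing it is nonincreasing, and hence so is $h_i/i$. With $S\sim\mathrm{Bin}(t+1,\frac12)$, we also have

$$h-h_t=\mathbb E\,d\Big(\frac S{t+1}\Big\|\frac12\Big)\le4\operatorname{Var}\frac S{t+1}=\frac1{t+1}.\tag{6}$$

Choose a constant $c\in(0,1)$ with $c\ln(e(t+1)/c)<h/4$, and put

$$R_Z=\tfrac12\ln\frac{cw}2,\quad \gamma=w^{-1/2},\quad N=\Big\lfloor\frac{TR_Z}{w(h+\gamma)}\Big\rfloor,\quad R=\frac{h_t}t-\gamma,\quad R'=h-h_t .$$

*Codewords.* Each cluster member has a fresh message of $NR$ nats. Each coordinator has a fresh message of $NR'$ nats and a key of $N(R-R')$ nats. Every message of a member, and every message–key pair of a coordinator, receives an independent uniform word in $\{0,1\}^N$.

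We have $tR+R'=h-t\gamma$, and (6) gives $t(R-R')\ge h-1-t\gamma$. Since $\gamma R_Z\to0$ and $h\ge2/\delta$, the stated rates follow.

For a nonempty set $B$ of senders of one link, the sum of their words has independent $\mathrm{Bin}(|B|,\frac12)$ entries. Call it typical if its probability is within a factor $e^{N\gamma/3}$ of $e^{-Nh_{|B|}}$. W.h.p. all these sums are typical. Let $\mathbf s\in\{0,\dots,t+1\}^{wN}$ list the full sums of the $w$ links. Let $\mathcal S$ be the set of such lists whose $w$ parts are typical. Then $|\mathcal S|\le e^{TR_Z}$.

*Transmission.* Independently for each slot and each link, the code draws a uniform position in $[N]$ and a fair coin. On heads, all senders of the link transmit that position of their words. On tails, they transmit 0. Thus $\mathbf z=\Phi\mathbf s$ for a random matrix $\Phi$ independent of $\mathbf s$. Setting $\mathcal Z=\Phi\mathcal S$ gives (a).

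*Estimating $\mathbf s$.* We claim that w.h.p. every $\mathbf s'\in\mathcal S$ with $\Phi\mathbf s'=\mathbf z$ is within Hamming distance $N/w$ of $\mathbf s$.

Suppose the distance is $xN$. In one slot, let $\nu$ count the links whose drawn position is a disagreement. This is a sum of independent indicators, and $\mathbb E\nu=x$. Therefore

$$\mathbb E\frac1{\nu+1}=\int_0^1\mathbb E\,\xi^\nu\,d\xi\le\frac{1-e^{-x}}x\le\frac1{1+x/2}.$$

By (F3) and Jensen's inequality,

$$\Pr(\Phi\mathbf s'=\Phi\mathbf s)\le(1+x/2)^{-T/2}\le\exp\Big(-N\,\frac{wh\ln(1+x/2)}{\ln w}\Big).\tag{7}$$

At most $\exp(Nx\ln(ew(t+1)/x))$ sequences lie at distance $xN$. For large $w$, there are three cases.

- If $x\ge cw$, the first bound in (7), multiplied by $|\mathcal S|\le(cw/2)^{T/2}$, is exponentially small.
- If $\sqrt w\le x<cw$, there are at most $e^{Nwh/4}$ sequences, and (7) is at most $e^{-Nwh/3}$.
- If $1/w\le x<\sqrt w$, there are at most $e^{Nx\ln(ew^2(t+1))}$ sequences. By concavity of the logarithm, (7) is at most $e^{-Nx\sqrt w\,h/3}$.

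A union bound over the at most $wN$ distances proves the claim.

*Decoding.* A decoder picks any $\mathbf s'\in\mathcal S$ with $\Phi\mathbf s'=\mathbf z$. For a given link, it looks for messages and a key that agree with what it knows and whose sum is within distance $N/w$ of that link's part of $\mathbf s'$. The true tuple qualifies. A false tuple can qualify only if its sum is within $2N/w$ of the true sum.

Suppose a false tuple differs from the true one exactly at the senders in $B$. Its sum over $B$ is an independent copy of the true sum over $B$, which is typical. Each symbol has probability at least $2^{-t-1}$. Summing over the sets of at most $2N/w$ disagreements, the probability of coming this close is at most

$$e^{N\cdot O(\ln w/w)}\,e^{-N(h_{|B|}-\gamma/3)}\le e^{-N(h_{|B|}-\gamma/2)}.$$

If $|B|\le t$, there are at most $e^{N|B|R}\le e^{N(h_{|B|}-\gamma)}$ such tuples. This proves (b), because a member knows its own message. If $|B|=t+1$ and the key is known, there are at most $e^{N(h-t\gamma)}$ tuples. This proves (c). ∎

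**Lemma 3 (Amplifier code).** *Let $v$ be large and $\sqrt\lambda\le\beta\le e\lambda$. There is a rate $R_U$ with*

$$R_U+R_Z\ge\tfrac12\ln(2\pi e\beta v)-2\delta$$

*and, for all large multiples $T$ of a fixed integer, a random code with the following properties. It maps a message $u$ of rate $R_U$ to $G+1$ shares of total rate at most $(1+\delta)\beta/(2t)$. Each of $G+1$ clusters transmits as a function of its own share. Let $\mathbf c(u)$ be the slotwise sum of their inputs.*

*For every $u$, every list $\mathcal Z$ of at most $e^{TR_Z}$ integer sequences, and every $\mathbf z\in\mathcal Z$, the following hold w.h.p.*

*(a) All entries of $\mathbf c(u)$ are at most $L-w(t+1)$.*

*(b) The message $u$ can be recovered from $\mathbf c(u)+\mathbf z$ and $\mathcal Z$.*

*Proof:* *The target law.* Put $\sigma^2=\beta Gp(1-p)/t$. Let $V$ take the integer values $i$ with $|i-Gp|\le\sigma\lambda$, with probabilities proportional to $e^{-(i-Gp)^2/(2\sigma^2)}$. Perturb these probabilities negligibly to make them rational. Since $\sigma\lambda=o(v)$, we have $V=(1+o(1))Gp$ throughout the support. Hence

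$$H(V)=\tfrac12\ln(2\pi e\sigma^2)+o(1),\qquad J:=G\,\mathbb E\,d(V/G\|p)=(1+o(1))\frac\beta{2t}.$$

Given $V$, let $X$ be uniform among the vectors of weight $V$ in $\{0,1\}^G$. Let $P$ be the law of $X$, and let $\pi=\mathrm{Bern}(p)^{\otimes G}$. For $A\subseteq[G]$, write $D_A=D(P_A\|\pi_A)$ for the divergence of the marginals on $A$, and write $D=D_{[G]}$. By (F2),

$$D_A\le|A|D/G.\tag{8}$$

Stirling's formula for $\binom GV$ gives

$$D=J-H(V)+\tfrac12\ln(2\pi Gp(1-p))+o(1)=J-\tfrac12\ln\beta+O(1).$$

Define $R_U=H(V)+\ln t-R_Z-\delta$. Since $t^2\sigma^2=(1-\delta+o(1))\beta v$, this rate satisfies the stated bound. Moreover, $R_U=\frac12\ln\beta+O(1)$. So for large $v$,

$$J-D+1\le2R_U.\tag{9}$$

Let $\kappa=\lfloor G/2\rfloor$. We claim that

$$D_A+I(X_A;V)\le|A|\Big(\frac DG+\frac{R_U}\kappa\Big)\qquad\text{whenever }|A|\le\kappa.\tag{10}$$

With $\xi=V/G$, the left side equals

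$$\mathbb E\,D(P_{A|V}\|\pi_A)=\frac{|A|J}G+\mathbb E\,D\big(P_{A|V}\,\|\,\mathrm{Bern}(\xi)^{\otimes A}\big).$$

We bound the last divergence as in [26]. Fix $V$, reveal $i$ coordinates, and let $\xi_i$ be the fraction of ones among the others. For $i\le G/2-1$,

$$\mathbb E\,d(\xi_i\|\xi)\le\frac{\operatorname{Var}\xi_i}{\xi(1-\xi)}=\frac i{(G-1)(G-i)}\le\frac1G.$$

By the chain rule, the divergence is at most $|A|/G$. Together with (9), this proves (10).

*The code.* Take $T$ such that $P$ is a type of length $T$. Put $\eta=\delta/(3G)$. Choose powers of two $q$ and $M$ within a factor two of $e^{TR_U/\kappa}$ and $e^{T(D/G+\eta)}$, respectively. A message $u\in\mathbb F_q^\kappa$ has a Reed–Solomon encoding $(u_1,\dots,u_G)$. Draw the following words independently:

- for each $i\in[G]$, $\alpha\in\mathbb F_q$ and $f\in[M]$, a word $\mathbf x_i(\alpha,f)$ of $T$ independent $\mathrm{Bern}(p)$ bits;
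- for each $u$, a uniform word $\mathbf x_0(u)\in\{0,\dots,t-1\}^T$.

For $\mathbf f\in[M]^G$, call $(u,\mathbf f)$ *matched* if the words $\mathbf x_i(u_i,f_i)$, $i\in[G]$, have joint type $P$. The encoder picks the first matched $\mathbf f$, or a default value if there is none.

Cluster $i\ge1$ receives the share $(u_i,f_i)$, and all its members transmit $\mathbf x_i(u_i,f_i)$. Cluster 0 receives $u$, and its members transmit bits that sum to $\mathbf x_0(u)$. The total is

$$\mathbf c(u,\mathbf f)=\mathbf x_0(u)+t\sum_{i=1}^G\mathbf x_i(u_i,f_i).$$

The shares have total rate at most $D+4R_U+\delta$. This is at most $(1+\delta)\beta/(2t)$ for large $v$.

*A matched tuple exists.* Let $\omega_A$ be the probability that independent words indexed by $A$ have joint type $P_A$. Two tuples that agree exactly on $A$ are both matched with probability $\omega_{[G]}^2/\omega_A$. By Chebyshev's inequality, the probability that no tuple is matched is at most

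$$\sum_{A\ne\emptyset}\frac{M^{-|A|}}{\omega_A}.$$

This tends to zero by (F1) and (8). For a matched tuple, every entry of $\mathbf c$ is at most $t+t(Gp+\sigma\lambda)\le(1-\delta)\mu+o(v)$. Since $w(t+1)\le\delta\mu/2$, this proves (a).

*Decoding.* The decoder seeks a matched pair $(u',\mathbf f')$ and a sequence $\mathbf z'\in\mathcal Z$ that explain the received sequence. We bound the expected number of quadruples $(\mathbf f,u',\mathbf f',\mathbf z')$ such that $u'\ne u$, both pairs are matched, and

$$\mathbf c(u',\mathbf f')+\mathbf z'=\mathbf c(u,\mathbf f)+\mathbf z.\tag{11}$$

The expected number of matched $\mathbf f$ is $e^{TG\eta+O(\ln T)}$. Fix $\mathbf f$ and condition on the words of $(u,\mathbf f)$. Let $A=\{i:(u_i',f_i')=(u_i,f_i)\}$. The Reed–Solomon property gives $|A|<\kappa$. For a given $A$, there are at most $q^{\kappa-|A|}M^{G-|A|}e^{TR_Z}$ choices of $(u',\mathbf f',\mathbf z')$.

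For each choice, $\mathbf x_0(u')$ and the words outside $A$ are independent of the conditioning. Reducing (11) modulo $t$ prescribes $\mathbf x_0(u')$, an event of probability $t^{-T}$. Equation (11) then prescribes the sum of the other $G$ words.

By (F1), at most $e^{TH(X|X_A,V)}$ choices of the words outside $A$ give this sum and joint type $P$. Each has probability $e^{-T(H(X)+D-H(X_A)-D_A)}$. Their total probability is therefore at most $e^{-T(D-D_A+H(V|X_A))}$.

Collecting terms, the expected number of quadruples for this $A$ has exponential growth rate at most

$$2G\eta+\big[R_U+R_Z-\ln t-H(V)\big]+\Big[D_A+I(X_A;V)-\frac{|A|D}G-\frac{|A|R_U}\kappa\Big].$$

The first bracket equals $-\delta$, and the second is nonpositive by (10). The total is at most $-\delta/3$. Summing over $A$ proves (b). ∎

We now assemble the two codes for a finite $r\ge2$.

**Roles.** An *assignment* is an ordering of the clusters together with an ordering of the coordinators. In a block with a given assignment, the last $w$ clusters form links with the $w$ coordinators. The first $G+1$ clusters run the amplifier code for a new message $u$ that belongs to the first coordinator. In stage 1 these $G+1$ clusters are silent. In stage $j\ge2$ they use

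$$\beta_j=(1-3\delta)\lambda/y_j,$$

which lies in the range of Lemma 3 by (5).

**Stage lengths.** Stage $j$ contains $n_j$ blocks for every assignment. The integers $n_j$ are chosen with $n_j/n_{j-1}$ arbitrarily close to $y_j$. All codes in all blocks are drawn independently.

**Delivery of shares.** A coordinator knows its messages from the start, so it can compute their shares. It concatenates the shares that a given cluster needs in stage $j$. It sends them as the keys of its links to that cluster in stage $j-1$. Unused key bits, including all keys of stage $r$, are zero.

Because all assignments occur equally often, every coordinator–cluster pair has the same supply of key bits and the same demand. It therefore suffices to compare totals. The supply is large enough because

$$y_j\,\frac{(1+\delta)\beta_j}{2t}<\frac{(1-\delta)\lambda}{2t}.\tag{12}$$

**Decoding.** The entries of $\mathbf z$ are at most $w(t+1)$, so by Lemma 3(a) no count exceeds $L$. The output of a block is thus $\mathbf c(u)+\mathbf z$, or just $\mathbf z$ in stage 1. At the end of the stage, everyone recovers $u$ and subtracts $\mathbf c(u)$ to obtain $\mathbf z$. The cluster members then recover their keys for the next stage. After stage $r$, the receiver knows every message $u$, hence every key, and hence every fresh message.

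The following example shows the mechanism on a small scale. It is based on the observation in [13].

**Example 1.** Let $K=L=3$, with one defective in each of three cells. Let $\xi_i$ be the first address bit of the defective in cell $i$. In stage 1, pool the items of cells 1 and 2 whose first bit is 1, and suppose the outcome is 1. Then $\xi_2=1-\xi_1$, so two defectives share a bit that the tester does not know.

In stage 2, pool the items of cells 1 and 3 whose first bit is 1 with the items of cell 2 whose first bit is 0. The outcome is $2\xi_1+\xi_3$, which carries 2 bits. A sum of three independent fair bits carries only about 1.81 bits.

### B. Analysis

The converse needs one inequality about a single test. It says that a widely spread outcome must reveal much about the individual inputs.

**Lemma 4.** *Let $(X_1,\dots,X_K)$ have any law on $\{0,1\}^K$. Let $S=\sum_iX_i$ and $Q=\lfloor\min\{S,L\}/\Delta\rfloor$, where $\Delta$ is a positive integer. For every $\beta>0$,*

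$$H(Q)\le\ln\Big(3+\frac{\sqrt{2\pi\beta v}}\Delta\Big)+\frac1\beta\sum_{i=1}^KI(X_i;Q).$$

*Proof:* Let $\bar s=\mathbb ES$ and $s_q=\mathbb E[S\mid Q=q]$. We may assume $0<\bar s<K$. Put $\psi(s)=K\,d(s/K\|\bar s/K)$. Joint convexity of divergence gives $\sum_iI(X_i;Q)\ge\mathbb E\,\psi(s_Q)$.

The function $\psi$ is convex, and $\psi(\bar s)=\psi'(\bar s)=0$. Also, $\psi''(s)=1/(s(1-s/K))\ge1/v$ for $0<s<\min\{L,K\}$. Taylor's formula with integral remainder therefore gives

$$\psi(s)\ge\frac{(\min\{s,L\}-\min\{\bar s,L\})^2}{2v}.$$

The number $\min\{s_q,L\}$ lies in $[q\Delta,(q+1)\Delta)$. By the Gibbs inequality,

$$H(Q)-\frac{\mathbb E\,\psi(s_Q)}\beta\le\ln\sum_qe^{-\psi(s_q)/\beta}\le\ln\Big(1+2\sum_{i\ge0}e^{-i^2\Delta^2/(2\beta v)}\Big).$$

Comparing the last sum with an integral finishes the proof. ∎

**Theorem 1.** *There is a function $\zeta(v)$, tending to zero as $v\to\infty$, such that in both regimes of Section II, for all large $v$ and all $r\in\{1,2,\dots,\infty\}$,*

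$$|C_r-\Gamma_r|\le\zeta(v).$$

*Every rate below $\Gamma_r-\zeta(v)$ is achievable with decoding time $\mathcal O(K\log n)$. The implied constant depends on $L$, $r$ and the rate, and also on $K$ when $K$ is fixed.*

*Proof of achievability:* For $r=1$, apply (F5) with independent $\mathrm{Bern}((1-\delta)p)$ inputs. Their sum has mean at most $(1-\delta)L$ and variance at least $(1-\delta-o(1))v$. By the local limit theorem, the output entropy is at least $\frac12\ln(2\pi ev)-\delta=\Gamma_1-\delta$ for large $v$.

For finite $r\ge2$, use the code of Section IV-A. Consider the ideal run in which every cluster holds its correct shares. The keys of stage $j$ depend only on the messages and on the amplifier codes of stage $j+1$. So in each block, the link code is independent of its messages and keys, and the amplifier code is independent of $(u,\mathbf z,\mathcal Z)$.

Lemmas 2 and 3 therefore apply to every block of the ideal run. The number of blocks does not depend on $T$, so w.h.p. all their conclusions hold. In that case, induction on the stage shows that the actual run equals the ideal run, and all messages are decoded. Averaging yields deterministic codes with arbitrarily small error probability.

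It remains to compute the rate. By (4), stage 1 has rate at least

$$R_Z-\delta=\Gamma_r-\frac{y_2}2-O(1).$$

Stage $j\ge2$ has rate at least

$$\tfrac12\ln(2\pi e\beta_jv)-3\delta\ \ge\ \Gamma_r+\frac{1-y_{j+1}}2-5\delta .$$

The fractions of slots in the stages are arbitrarily close to numbers $x_j$ with $\sum_jx_j=1$ and $x_{j+1}=x_jy_{j+1}$, where $x_{r+1}=0$. The correction terms cancel:

$$-x_1y_2+\sum_{j=2}^rx_j(1-y_{j+1})=-x_2+\sum_{j=2}^r(x_j-x_{j+1})=0.$$

The sum rate is thus at least $\Gamma_r-6\delta-O(x_1)$. By (5), $x_1\le1/y_2\to0$ uniformly in $r$. Since $\delta$ is arbitrary, Lemma 1 gives the result. The case $r=\infty$ follows because $\Gamma_r\to\Gamma_\infty$.

*Proof of the converse:* For a given $n$, we may assume that no pool is tested twice, so the number $r$ of stages is finite. Our bound will be uniform in $r$. Since $\Gamma_r\le\Gamma_\infty$, it also covers $C_\infty$.

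*Step 1: Independent locations.* The $s$ screening pools and their complement partition $[n]$ into cells. Reveal the internal randomness and the number $k_c$ of defectives in each cell $c$, whose size we denote by $N_c$. These counts have entropy at most $\ln\binom{K+s}s\le K+s$.

In each cell with $k_c\ge1$, also reveal $k_c$ disjoint sets of size $\lfloor N_c/k_c\rfloor$ that contain one defective each. Choose them uniformly among all such families. Let $F_0$ be everything revealed.

The number of admissible families is the same for every defective set with the given counts. So, given $F_0$, the locations $W_1,\dots,W_K$ of the defectives are independent and uniform in their sets. Since $\binom{N_c}{k_c}\le(2e\lfloor N_c/k_c\rfloor)^{k_c}$,

$$H(W_1,\dots,W_K\mid F_0)\ge\ln\binom nK-3K-s=(1-o(1))K\ln(n/K)$$

as $n\to\infty$.

Given the scheme's output, the defective set has entropy at most $K\ln2+\epsilon K\ln(en/(\epsilon K))$. This is $o(K\ln(n/K))$ when $\epsilon\to0$. Let $\mathbf Y_j$ be the outcomes of stage $j$, and put $F_j=(F_0,\mathbf Y_1,\dots,\mathbf Y_j)$ and $H_j=H(\mathbf Y_j\mid F_{j-1})$. It follows that

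$$\sum_{j=1}^rH_j\ge(1-o(1))K\ln(n/K).\tag{13}$$

Let $m_j$ be the expected number of tests in stage $j$. From here on, $o(1)$ refers to $v\to\infty$ and is uniform in $n$ and $r$.

*Step 2: The first stage.* Given $F_0$, the count $S$ of a first-stage test is a sum of $K$ independent indicators. If $\mathbb ES\le L$, the outcome has variance at most $\operatorname{Var}S\le v$. Otherwise, thin the indicators to obtain $S'\le S$ with mean $L$. The variance of the outcome is then at most

$$\mathbb E(L-S)_+^2\le\mathbb E(L-S')^2\le v.$$

By (F2),

$$H_1\le m_1\big(\tfrac12\ln(2\pi ev)+o(1)\big).\tag{14}$$

This settles $r=1$, so assume $r\ge2$.

*Step 3: Coarse outcomes.* Let $\Delta=\lfloor\sqrt v\rfloor$, and let $\mathbf Q_j=\lfloor\mathbf Y_j/\Delta\rfloor$ entrywise. Put

$$\tilde H_j=H(\mathbf Q_j\mid F_{j-1}),\qquad I_j=\sum_{i=1}^KI(W_i;\mathbf Q_j\mid F_{j-1}).$$

A coarse outcome leaves at most $\Delta$ possible outcomes, so

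$$H_j\le\tilde H_j+m_j\lambda/2.\tag{15}$$

Given $F_{j-1}$, whether defective $i$ lies in a pool of stage $j$ is a function of $W_i$. Apply Lemma 4 to each test of the stage, conditionally on $F_{j-1}$ and on the preceding *coarse* outcomes of that stage. This is where we use that the pools of a stage are fixed together. The chain rule and data processing give, for every $\beta>0$,

$$\tilde H_j\le m_j\ln\Big(3+\frac{\sqrt{2\pi\beta v}}\Delta\Big)+\frac{I_j}\beta.\tag{16}$$

Now let $Z=(\mathbf Y_1,\dots,\mathbf Y_{j-1},\mathbf Q_j)$. The $W_i$ are independent given $F_0$, so $\sum_iI(W_i;Z\mid F_0)\le H(Z\mid F_0)$. Expanding both sides by the chain rule, and using that $\mathbf Q_l$ is a function of $\mathbf Y_l$, we obtain

$$I_2+\dots+I_j\le H_1+\dots+H_{j-1}+\tilde H_j.\tag{17}$$

*Step 4: Summing with the weights (3).* Let $\theta_j=y_j/\lambda$. Multiply (17) by $\theta_j-\theta_{j+1}\ge0$ and sum over $2\le j\le r$. Using (15),

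$$\sum_{j=2}^r\theta_jI_j\le\theta_2H_1+\sum_{j=2}^r\Big(\theta_j\tilde H_j+\frac{m_jy_{j+1}}2\Big).\tag{18}$$

Next, take $\beta=1+1/\theta_j$ in (16) and multiply by $1+\theta_j$. By (5), $\theta_j\le(\ln\lambda)/\lambda\to0$ for $j\ge2$. Hence

$$(1+\theta_j)\tilde H_j\le m_j\Big(\tfrac12\ln\frac{2\pi}{\theta_j}+o(1)\Big)+\theta_jI_j.$$

Sum over $j\ge2$ and insert (18). The terms $\theta_j\tilde H_j$ cancel. With (15), this gives

$$\sum_{j=1}^rH_j\le(1+\theta_2)H_1+\sum_{j=2}^rm_j\Big(\tfrac12\ln\frac{2\pi v\lambda}{y_j}+\frac{y_{j+1}}2+o(1)\Big).$$

By (14), the first term is at most $m_1(\frac12\ln(2\pi ev)+y_2/2+o(1))$. By (4), the coefficient of every $m_j$ is then $\Gamma_r+o(1)$. So $\sum_jH_j\le m(\Gamma_r+o(1))$, and (13) completes the proof. ∎

## V. The Value of Additional Stages

**Corollary 1.** *The following hold as $v\to\infty$.*

*(a) For fixed $r\ge2$, $C_r=\frac12\ln(2\pi v\ln v/\ln^{(r)}v)+o(1)$. Consequently, $C_{r+1}-C_r\to\infty$ for every fixed $r\ge1$.*

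*(b) For fixed $g>0$, the least $r$ with $C_r\ge C_\infty-g$ is $\ln^*v+O_g(1)$.*

*Proof:* For $j<r$ we have $1/e<b_r\le y_{j+1}$. So (3) gives

$$y_{j+1}-1\le\ln y_j\le y_{j+1}+\ln y_{j+1}.$$

Thus $y_{j+1}\sim\ln y_j$ whenever $y_j\to\infty$. By induction, $b_r=y_r\sim\ln^{(r)}v$, which proves (a).

For (b), Theorem 1 gives $C_\infty-C_r=\frac12\ln(eb_r)+o(1)$. Fix $b>1/e$. Then $b_r\le b$ exactly when $r$ iterations of $y\mapsto be^y$ carry 0 to at least $\lambda/e$. Each iteration adds at least $1+\ln b$, so the orbit passes any constant in $O_b(1)$ steps.

The variable $z=y+\ln b$ evolves by $z\mapsto e^z+\ln b$. For large $z$, this lies between $e^{z-1}+1$ and $e^{z+1}-1$. So the number of iterations needed is $\ln^*v+O_b(1)$. Apply this with $b=e^{g-1}$ and with $b=e^{4g-1}$. ∎

Part (b) is unchanged if the screening step is charged as a stage.

Table I restates the results for $K\to\infty$. Writing $C_r=\frac12\ln(2\pi eL_{\rm eff})$, the quantity $L_{\rm eff}$ is asymptotically the number of levels that a one-stage scheme would need to reach the same rate.

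| Stages | $1$ | $2$ | $3$ | fixed $r\ge2$ | unrestricted |
|---|---|---|---|---|---|
| $L_{\rm eff}$ | $L$ | $\dfrac{L\ln L}{e\ln\ln L}$ | $\dfrac{L\ln L}{e\ln\ln\ln L}$ | $\dfrac{L\ln L}{e\ln^{(r)}L}$ | $L\ln L$ |

TABLE I: Effective number of levels, up to a factor $1+o(1)$ as $L\to\infty$.

In the communication problem, the senders are distinct from the start, so no screening is needed.

**Corollary 2.** *Suppose the $K$-user binary adder channel is used in $r$ stages, with the outputs of each stage fed back at its end. Under average error probability, its sum capacity is $\Gamma_r+o(1)$ with $v=K/4$. The error term vanishes as $K\to\infty$, uniformly in $r$.*

*Proof:* Take $L=K$. The achievability proof of Theorem 1 constructs the required codes. Steps 2–4 of the converse apply with the messages as the $W_i$, and Fano's inequality replaces Step 1. ∎

## VI. Conclusion

We determined the capacity of multilevel group testing for every number of stages following a screening step, up to an additive error that vanishes when $L$ and $K$ are large. In contrast with classical group testing, no fixed number of stages stays within a bounded gap of the adaptive capacity as $L$ grows.

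The result is asymptotic. It does not give the capacity for small $L$, it does not cover $L$ growing with $n$, and the constants in the random codes are too large for practical use. It also remains open whether the screening step can be merged into the first stage without loss.
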